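# Multilevel rates for multi-fidelity optimization with unknown links

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-fidelity optimization trades the cost of an evaluation against its bias. Fiegel, Gabillon and Valko allow each fidelity to be seen through an unknown increasing *link*. They obtain simple regret $\Lambda^{-1/(d+1/\alpha)}$ for budget $\Lambda$, near-optimality dimension $d$, and bias $c^{-\alpha}$ at cost $c$. Multilevel methods beat such rates when the bias is smooth, but they subtract one fidelity from another, which unknown links forbid.

We determine the minimax regret, up to logarithmic factors and for arbitrary cost-to-bias functions, when the bias is an $s$-Hölder function of $D$ known features. For polynomial decay it is $\Lambda^{-1/p}$, where
$$p=\max\Big\{d,\ \frac1\alpha,\ d+\frac{1-d/\kappa}{\alpha}\Big\},\qquad \kappa=\frac{D-1}{s}+\frac1{\min(s,1)}.$$
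With known links the same formula holds with $\kappa=D/s$. An unknown link therefore destroys the smoothness beyond first order in exactly one direction. Our algorithm needs no smoothness or bias parameter. For $s\le2$ it handles arbitrary links using only comparisons. For $s>2$ it needs a coarse regularity condition on the links, and we prove that this condition cannot be dropped.

## 1 Introduction

A learner in multi-fidelity optimization can buy evaluations of a target function at many levels of accuracy. The hope is that cheap evaluations do most of the work and a few expensive ones correct them.

The closest work to ours is that of Fiegel et al. (2020). In their model, a fidelity has to be close to the target only after an unknown increasing transformation. This suits hyper-parameter tuning, where a short training run may order configurations well while reporting losses far from the final ones. Their algorithm Kometo reaches accuracy $\varepsilon$ at cost about $\varepsilon^{-d}\cdot\varepsilon^{-1/\alpha}$, which is optimal when the bias is only known to be bounded.

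This cost is the number of near-optimal cells *times* the price of one $\varepsilon$-accurate evaluation. It is what one pays by running the whole search at a single well-chosen fidelity. Multilevel methods replace such products by sums. They use the fact that the difference between two fidelities is small and smooth, so that it can be learned from few points. With unknown links, that difference need be neither small nor smooth.

We show that fidelities can still be combined, and we compute how much of the multilevel gain survives.

**Related work.** Sen et al. (2018), Fiegel et al. (2020) and de Montbrun and Gerchinovitz (2024) study hierarchical optimization with bias bounded in supremum norm. Smooth discrepancies underlie co-kriging (Kennedy and O'Hagan, 2000), and differences between fidelities underlie multilevel methods (Heinrich, 2001; Giles, 2008). Perdikaris et al. (2017) fit nonlinear relations between fidelities, without regret guarantees. Optimization from the ranks of a single function is studied by Malherbe and Vayatis (2016), Picheny et al. (2019) and Scheinberg and Xiong (2026).

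Our algorithm evaluates a random sample and infers that other points can be discarded. This scheme and its leave-one-out analysis come from Clarkson (1995) and Kane et al. (2017). Cohen-Addad et al. (2025) apply it to linear optimization with exact comparisons. Our ladder of costs is that of successive halving (Jamieson and Talwalkar, 2016), traversed from the expensive end. The depth-by-depth search and the final validation follow Bartlett et al. (2019) and Kometo. The new ingredients are the rules for inference *between* fidelities, the bounds on how many points escape them, and the matching hard instances.

**Main contributions.**

- A lower bound for every cost-to-bias function and every order of smoothness of the bias (Theorem 1).
- An adaptive algorithm, Cascade, that matches it up to logarithmic factors (Theorem 3). For a smooth, polynomially decaying bias, it improves the exponent of Kometo for all $d,s>0$.
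- The exact polynomial price of an unknown link (Corollary 4 and Proposition 5).
- A proof that $s=2$ is the largest order up to which these rates hold, in every dimension, for completely arbitrary links (Proposition 6).

## 2 Problem setting

The target is a function $f:\mathcal X\to\mathbb R$ with maximum $f^\star=f(x^\star)$. Fidelities are indexed by their cost: for any $c\ge1$ and $x\in\mathcal X$, the learner may pay $c$ to observe $f_c(x)$. After spending at most $\Lambda$, it returns a point $x_\Lambda$. Its simple regret is
$$r_\Lambda=\mathbb E\,[f^\star-f(x_\Lambda)],$$
where the expectation is over its own randomness. Only evaluations are charged, and computation is free.

The learner knows a feature map $\varphi:\mathcal X\to[0,1]^D$.

**Problem setting remarks.** The features are the quantities on which the bias depends. They may be all the coordinates of $x$, or a few descriptors such as learning rate and model size. The target need not be a function of the features. For a function $b$ on $[0,1]^D$ and $x\in\mathcal X$, we write $b(x)$ for $b(\varphi(x))$.

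## 3 Assumptions

The learner is given a $K$-ary hierarchical partition of $\mathcal X$ into nonempty cells, each with a representative point. Let $N_h(\varepsilon)$ count the cells of depth $h$ on which $\sup f\ge f^\star-\varepsilon$. Our assumption on the target is that of Fiegel et al. (2020), with $d>0$.

**Assumption 1 (Target).** There are $\nu,d>0$, $\rho\in(0,1)$ and $C\ge1$ such that, for all $h\ge0$:

- $f\ge f^\star-\nu\rho^h$ on the cell of depth $h$ containing $x^\star$;
- $N_h(3\nu\rho^h)\le C\rho^{-dh}$.

The second condition always holds for $d_{\max}=\log K/\log(1/\rho)$.

For $s>0$, the Hölder norm $\|b\|_s$ is the largest of the supremum norms of the partial derivatives of orders $0,\dots,\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder constants of those of top order. We use the standard inequality $\|b\|_{s'}\le D\|b\|_s$ for $s'\le s$.

**Assumption 2 (Fidelities).** There are nonincreasing functions $\Phi,\zeta$ such that, for every $c\ge1$,
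$$g_c\circ f_c=f+b_c\circ\varphi+\xi_c,\qquad \|b_c\|_s\le\Phi(c),\qquad \|\xi_c\|_\infty\le\zeta(c),$$
for some strictly increasing link $g_c:\mathbb R\to\mathbb R$.

The bias thus has a smooth part and a rough part. Taking $\Phi=0$ gives the model of Fiegel et al. Put $\bar\Phi=\Phi+\zeta$. The last assumption is used only when $s>2$.

**Assumption 3 (Coarsely regular links).** There is $\Gamma\ge1$ such that, for all $c$ and all $y\le y'$,
$$\Gamma^{-1}(y'-y)-\bar\Phi(c)\le g_c(y')-g_c(y)\le\Gamma(y'-y)+\bar\Phi(c).$$

This allows any bi-Lipschitz distortion, and it imposes nothing below the scale of the bias.

**Definition 1 (Rate).** Set $\Phi=\zeta=+\infty$ on $(0,1)$, and define
$$\Psi_\kappa(\Lambda)=\sup_{N\ge1}\ \min\Big\{N^{-1/d},\ N^{-1/\kappa}\,\Phi(\Lambda/N)+\zeta(\Lambda/N)\Big\}.$$
The two relevant exponents are
$$\kappa=\kappa(s)=\frac{D-1}{s}+\frac1{\min(s,1)},\qquad \kappa_0=\frac Ds .$$

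Throughout, $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants depending only on $K,\nu,\rho,d,C,D,s$ and, where it is used, $\Gamma$.

## 4 Lower bound

**Theorem 1 (Lower bound on the simple regret).** Fix a partition, parameters $\nu,\rho,D,s$, a dimension $d\in(0,d_{\max}]$, and functions $\Phi,\zeta$. Let $C\ge2K^{\lceil\log16/\log(1/\rho)\rceil}$. For every $\Lambda\ge1$ there is a feature map such that every policy, deterministic or random, has
$$r_\Lambda\gtrsim\Psi_\kappa(\Lambda)$$
on some instance satisfying Assumptions 1–3 with $\Gamma=1$. If all links must be the identity, the same holds with $\kappa_0$ in place of $\kappa$.

**Ideas of the proof.** Take $\mathcal X=[0,1]$, and let $f$ be a trapezoid of height $\varepsilon$ on one of $N$ intervals and zero elsewhere. Adding the linear bias $8\varepsilon Nx$ makes this function increasing. A link can then turn it into $8\varepsilon Nx$, wherever the trapezoid is. So a fidelity with $\Phi(c)\ge8\varepsilon N$ can be useless, however smooth its bias.

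In higher dimension we slice the features along the direction of the linear bias. Inside each slice, a smooth step opens a gap in the ranking. Raising one cell within that gap leaves the ranking unchanged. With a bias of norm $\varepsilon/\gamma$, there are about $1/\gamma$ slices and $\gamma^{-(D-1)/s}$ positions for the step. This gives $\gamma^{-\kappa}$ hiding places. The proof is in Appendix A.

**Link with the upper bounds.** Theorem 1 applies to policies that know all the parameters. Cascade matches it without knowing $\nu,\rho,d,C,s,\Gamma,\Phi$ or $\zeta$, and does so for every feature map.

## 5 Algorithm

For $\Lambda\ge4$, set
$$L=\lceil\log_2^2\Lambda\rceil,\quad \theta=\frac1{2L},\quad Q=4L^2+1,\quad T=8QL,\quad B=\frac{\Lambda}{2L^5T(1+K+3TL)}.$$
The ladder of costs is $c_j=B2^{-j}$. Put $a_0=0$ and $a_i=2^{-L}(1+\theta)^{i-1}$ for $i\ge1$, so that $a_Q\ge2^L$. We identify cells with their representatives.

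**Explanations.** Fix a trial smoothness $s'$. Consider a finite set of points with observed scores $v$. An *explanation* is a pair $(F,b)$, with $F$ a real function on these points and $\|b\|_{s'}<\infty$, such that
$$v(x)\le v(y)\ \Longrightarrow\ F(x)+b(x)\le F(y)+b(y).$$
If $v=f_c$ and $s'\le s$, then $(f+\xi_c,b_c)$ is an explanation.

**Covering.** A nonempty set $Y$ *covers* $x$ at tolerance $\gamma$ if every explanation on $Y\cup\{x\}$ satisfies the condition of the current mode:

- *Rank mode:* $F(x)\le\max_YF+e$, with margin $e=\gamma\|b\|_{s'}$.
- *Band mode:* $\min_YF-e\le F(x)\le\max_YF+e$, with margin $e=\gamma\|b\|_{s'}+\theta\operatorname{osc}_YF$.

Here $\operatorname{osc}_YF=\max_YF-\min_YF$. The empty set covers nothing. A set covers its own elements, and enlarging it preserves covering. Both tests depend only on the features and the order of the scores.

**Tolerances.** Given an active set $\mathcal A$, let $M(\gamma)$ be the largest size of a set $P\subseteq\mathcal A$ such that, for some scores, no $x\in P$ is covered by $P\setminus\{x\}$. Let $\gamma_j$ be the smallest $\gamma\in\{2,1,\frac12,\dots,2^{-L}\}$ with $M(\gamma)\le2^{j+1}$. It exists by Lemma 7.

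> **Algorithm 1: Sieve$(\mathcal A,J,s',\text{mode})$**
>
> 1. Draw a *pivot* $z$ uniformly from $\mathcal A$ and evaluate it at cost $B$.
> 2. In rank mode, let $R_0=\{x\in\mathcal A:f_B(x)\le f_B(z)\}$. In band mode, draw $i$ uniformly from $\{0,\dots,Q-1\}$ and let $R_0=\{x\in\mathcal A:a_i\le f_B(z)-f_B(x)<a_{i+1}\}$.
> 3. For $j=1,\dots,J$:
>    - Draw $T2^j$ independent uniform points of $\mathcal A$ and evaluate them at costs $c_{j-1}$ and $c_j$.
>    - Let $Y_j$ consist of those that lie in $R_{j-1}$.
>    - Let $R_j$ be the set of $x\in\mathcal A$ covered by $Y_j$ at tolerance $\gamma_j$, for the scores $f_{c_j}$.
> 4. Evaluate all of $\mathcal A$ at cost $c_J$ and delete $R_J$ from $\mathcal A$.

The sets $R_0,\dots,R_{J-1}$ are never listed. Membership of $x$ in $R_j$ is decided by the single evaluation $f_{c_j}(x)$.

> **Algorithm 2: Cascade**
>
> For each mode, each $s'\in\{1/L,2/L,\dots,L\}$ and each integer $J\ge0$ with $2^J\le B$, perform $L$ independent runs of the following search.
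>
> - Start with $\mathcal A=\{\text{root}\}$.
> - For $h=1,\dots,L$, replace $\mathcal A$ by the children of its cells. Then call Sieve until $|\mathcal A|\le2^J$, or until $\mathcal A$ is empty if $h=L$. Abandon the run if $T$ calls at one depth do not suffice.
>
> **Output** the pivot with the largest value of $f_B$ over all runs, or any point if there is none.

**Cascade explanations.** The expensive fidelity shows that a few points are not much better than the pivot. A cheaper fidelity extends this conclusion to more points, and so on down the ladder. Each rung has the same total cost. The smooth bias contributes an error of order $\gamma_j\Phi(c_j)$ at rung $j$, and $\gamma_j$ decreases like $2^{-j/\kappa}$. Values from different fidelities are never subtracted or compared.

## 6 Theoretical guarantees

**Proposition 2 (Budget use).** Cascade spends at most $\Lambda$.

**Theorem 3 (Upper bound on the simple regret).** Suppose Assumptions 1 and 2 hold, and that either $s\le2$ or Assumption 3 holds. There are constants $\Lambda_0$ and $\ell$, independent of $\varphi,\Phi,\zeta$, such that for $\Lambda\ge\Lambda_0$ Cascade satisfies
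$$r_\Lambda\le(\log\Lambda)^{\ell}\ \Psi_\kappa\big(\Lambda/(\log\Lambda)^{\ell}\big).$$
For $s\le2$, the runs in rank mode suffice. These use only comparisons within a fidelity.

**Corollary 4 (Regret rates).** In the setting of Theorems 1 and 3, let $\Phi(c)=Ac^{-\alpha}$ and $\zeta=0$. Up to logarithmic factors, the minimax regret for the worst feature map is $\Lambda^{-1/p(\kappa)}$, where
$$p(\kappa)=\max\Big\{d,\ \frac1\alpha,\ d+\frac{1-d/\kappa}{\alpha}\Big\}.$$
A rough part $\zeta(c)=A'c^{-\alpha'}$ replaces $p(\kappa)$ by $\max\{p(\kappa),d+1/\alpha'\}$.

To measure the price of the links, we record what classical multilevel interpolation gives when they are known.

**Proposition 5 (Known links).** If all links are the identity and the parameters are known, some policy satisfies the bound of Theorem 3 with $\kappa_0$ in place of $\kappa$.

| Model | Exponent $p$ | Regret for $D=1$, $s=2$, $d=\frac12$, $\alpha=2$ |
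|---|---|---|
| Bounded bias (Fiegel et al.) | $d+1/\alpha$ | $\Lambda^{-1}$ |
| Smooth bias, unknown links | $p(\kappa)$ | $\Lambda^{-4/3}$ |
| Smooth bias, known links | $p(\kappa_0)$ | $\Lambda^{-2}$ |

We always have $p(\kappa)<d+1/\alpha$. The full multilevel exponent $\max(d,1/\alpha)$ is reached exactly when $\kappa\le\max(d,1/\alpha)$. Unknown links have a polynomial price exactly when $s>1$ and $\kappa>\max(d,1/\alpha)$.

When $D=1$, we have $\kappa=1$ for all $s\ge1$, so Assumption 3 is never needed. This already fails when $D=2$.

**Proposition 6 (Assumption 3 cannot be dropped).** Let $s>2$, $D=K=2$, $\rho=\frac12$, $d=1$, $\zeta=0$ and $\Phi(c)=c^{-1/\kappa}$, so that $p(\kappa)=\kappa$. There is $\eta>0$ with the following property. For arbitrarily large $\Lambda$, there is a feature map such that every policy has $r_\Lambda\gtrsim\Lambda^{-1/(\kappa+\eta)}$ on some instance satisfying Assumptions 1 and 2.

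The proofs are in Appendices B and C.

## 7 Discussion

**Particular feature maps.** The map in Theorem 1 is chosen for the given budget, and a particular map may allow faster rates. On $[0,1]$ with the dyadic partition, $d=d_{\max}$, $s\ge1$ and $\zeta=0$, the identity map is already a worst case (Appendix A).

**What remains open.** We have not determined the exponent for arbitrary links when $s>2$ and $D\ge2$. It lies between $p(\kappa(s))$ and $p(\kappa(2))$, and by Proposition 6 it can exceed the former. Our logarithmic factors are large, and we have not addressed running time. The results describe evaluation cost, and we make no empirical claim.

## A Proof of Theorem 1

Fix $N\ge1$. Since $\min(a,x+y)\le\min(a,x)+\min(a,y)$, we may treat the terms $N^{-1/\kappa}\Phi(\Lambda/N)$ and $\zeta(\Lambda/N)$ separately. We may also assume that the term under consideration is positive.

### The candidate optima

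We use a tree of near-optimal cells, as do Fiegel et al. Let $N'$ be an integer with $4N\le N'\lesssim N$, let $h$ satisfy $\rho^{-dh}\ge N'$, and put $\varepsilon=\nu\rho^h/2$. Call the first $N'$ cells of depth $h$, in tree order, *leaves*. Choose a point $x_t$ in each leaf $t$.

At any depth $h'$, these points occupy at most $2\rho^{-dh'}$ cells. This is clear for $h'\ge h$. For $h'<h$ they occupy $\lceil N'K^{h'-h}\rceil$ cells, and $K\ge\rho^{-d}$.

Let $\sigma(x)=\rho^{h'}$, where $h'$ is the largest depth at which $x$ shares a cell with some $x_t$. Set $\sigma(x)=0$ if these depths are unbounded. We shall build targets $f^t$, maximized at $x_t$, whose gaps $\Delta_t=f^t(x_t)-f^t$ satisfy
$$\begin{aligned}\nu\sigma/4&\le\Delta_t\le\nu\sigma&&\text{on leaf }t,\\ \max(\nu\sigma/4,\ \varepsilon/2)&\le\Delta_t\le\nu\max(\sigma,\rho^h)&&\text{elsewhere.}\end{aligned}\tag{1}$$

Such targets satisfy Assumption 1. A point in the depth-$h'$ cell of $x_t$ has $\sigma\le\rho^{h'}$, and it can lie outside leaf $t$ only if $h'<h$. This gives the first condition. A cell counted by $N_{h'}(3\nu\rho^{h'})$ contains a point with $\sigma\le16\rho^{h'}$. With $h_0=\lceil\log16/\log(1/\rho)\rceil$, its ancestor at depth $\max(h'-h_0,0)$ therefore contains one of the chosen points. There are at most $2K^{h_0}\rho^{-dh'}$ such cells.

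### The counting argument

Call a cost *cheap* if $c\le\Lambda/N$. Each construction below has three properties:

- outside leaf $t$, the target $f^t$ equals a fixed function $f^\circ$;
- every cheap fidelity equals a fixed function $v$, independent of $t$;
- every other fidelity equals $f^t$, with no bias and the identity link.

Run the policy with the answers $v$ and $f^\circ$. It makes fewer than $N$ evaluations that are not cheap. These evaluations and its output touch at most $N+1\le N'/2$ leaves. Hence some leaf $t$ is untouched with probability at least $1/2$. On that event the run on instance $t$ is identical, so $r_\Lambda\ge\varepsilon/4$ by (1).

Each construction also requires a bound $\varepsilon\le\bar\varepsilon$. Taking the smallest admissible $h$ gives $\varepsilon\gtrsim\min(N^{-1/d},\bar\varepsilon)$.

### Identity links

Take $f^\circ=v=-\nu\sigma/2$ and $f^t=f^\circ+\varepsilon\mathbf 1_{\text{leaf }t}$. Then (1) holds, and the cheap fidelities have bias $-\varepsilon\mathbf 1_{\text{leaf }t}$. Treating this bias as rough allows $\bar\varepsilon=\zeta(\Lambda/N)$.

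To treat it as smooth, take $N'=q^D$ and divide the feature cube into subcubes of side $1/q$. Let $\varphi$ send the leaves to the distinct centres, and all other points to the origin. Let $\chi_t$ be a rescaled $C^\infty$ bump, supported in the interior of subcube $t$ and equal to $1$ at its centre. The bias is $-\varepsilon\chi_t$, of norm $O(\varepsilon q^s)$. This allows $\bar\varepsilon\asymp N^{-1/\kappa_0}\Phi(\Lambda/N)$.

This proves the claim for identity links. It also proves the theorem for $s\le1$, where $\kappa=\kappa_0$.

### Unknown links, $s>1$

Take $N'=Wm$ with $W=\lceil q^s\rceil$ and $m=q^{D-1}$, where $q$ is the smallest integer giving $N'\ge4N$. Then $q^s\asymp N^{1/\kappa}$. Index the leaves by $(a,j)$ with $1\le a\le W$ and $1\le j\le m$.

Divide $[0,1]^{D-1}$ into $m$ subcubes, with centres $o_j$ and bumps $\chi_j$ as above. Let $\varphi=(a/W,o_j)$ on leaf $(a,j)$, and $\varphi=0$ off the leaves. On the leaves put $\pi=1-\sigma/\rho^h\in[0,1]$. Let $\delta=\varepsilon/(2m+2)$.

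Off the leaves, set $f^\circ=v=-\nu\sigma/2$. On leaf $(a,j)$, set
$$f^\circ=-\varepsilon+\delta(j+\pi/2),\qquad v=f^\circ+2\varepsilon a.$$
For $t=(a^*,j^*)$, define
$$f^t=f^\circ+\varepsilon\pi\mathbf 1_{\text{leaf }t},\qquad b^t(y)=2\varepsilon Wy_1+\varepsilon\sum_{j>j^*}\chi_j(y_2,\dots,y_D).$$

The maximum of $f^t$ lies in $(0,\varepsilon/2)$. The gap on leaf $t$ is $(\varepsilon+\delta/2)\sigma/\rho^h$, and the other leaves have values in $(-\varepsilon,-\varepsilon/2)$. So (1) holds. The bumps have disjoint supports, so $\|b^t\|_s\lesssim\varepsilon q^s$.

Let $u=f^t+b^t\circ\varphi$. Off the leaves, $u=v<0$. On leaf $(a,j)$,
$$u=v+\varepsilon\mathbf 1\{j>j^*\}+\varepsilon\pi\mathbf 1\{(a,j)=t\}.$$
On the leaves, both $u$ and $v$ are positive and strictly increasing in the lexicographic order of $(a,j,\pi)$. For $u$, note that it stays in $2\varepsilon a+(-\varepsilon,\varepsilon/2)$, and that for fixed $a$ the added term is nondecreasing in $(j,\pi)$.

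Hence $u=g\circ v$ for a strictly increasing $g$. Linear interpolation extends $g$ to $\mathbb R$ with $0\le g(y)-y\le\varepsilon$. Assumptions 2 and 3, with $\Gamma=1$, therefore hold at all cheap costs for some $\bar\varepsilon\asymp N^{-1/\kappa}\Phi(\Lambda/N)$. ∎

**The identity map on $[0,1]$.** Take the dyadic partition, $d=d_{\max}$, $s\ge1$ and $N'=2^a$. Let $f^t$ rise linearly from $0$ to $\varepsilon$ on the first quarter of the $t$-th dyadic interval, stay constant on its middle half, and fall back to $0$ on its last quarter. Let it vanish elsewhere. Assumption 1 holds if $\varepsilon\le\nu\rho^{a+2}$, a quantity of order $N^{-1/d}$.

With $b(x)=v(x)=8\varepsilon N'x$, the function $f^t+b$ is strictly increasing and within $\varepsilon$ of $v$. The counting argument again gives $r_\Lambda\gtrsim\min\{N^{-1/d},N^{-1}\Phi(\Lambda/N)\}$.

## B Upper bounds

**Proof of Proposition 2.** There are at most $2L^4$ runs, each with at most $LT$ calls to Sieve. In every call $|\mathcal A|\le K2^J$ and $J\le L$. A call therefore costs at most
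$$B+\sum_{j=1}^JT2^j(c_{j-1}+c_j)+K2^Jc_J\le B(1+3TL+K).\qquad∎$$

We use *barycentric spanners* (Awerbuch and Kleinberg, 2008). A finite family of vectors in a space of dimension $k$ has at most $k$ members such that every member is a combination of them with coefficients in $[-1,1]$. To see this, choose from the family a basis of its span with the largest absolute determinant, and apply Cramer's rule.

Below, $k$ is the dimension of the space of polynomials of degree less than $s$ in $D$ variables.

**Lemma 7 (Few points escape covering).** In both modes and for every $s'$, we have $M(2)\le2$. Let $s'\in[s/2,s]$ and $\gamma\le1$. Then:

- in band mode, $M(\gamma)\lesssim\theta^{-k}\gamma^{-\kappa(s')}$;
- in rank mode with $s'\le2$, $M(\gamma)\lesssim\gamma^{-\kappa(s')}$.

**Proof.** Let $P$, with $|P|\ge2$ and scores $v$, have no point covered by the others. For each $x\in P$ choose a violating explanation $(F_x,b_x)$. Multiply it by a positive number so that its margin is at most $\theta$, while $F_x(x)$ lies more than $\theta$ outside the range of $F_x$ on $P\setminus\{x\}$. Then $\|b_x\|_{s'}\le\theta/\gamma$. In band mode we also have $\operatorname{osc}_{P\setminus\{x\}}F_x\le1$.

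Call $x$ *high* if $F_x(x)$ lies above that range, and *low* otherwise. In rank mode all points are high. In band mode, negating $v$, $F_x$ and $b_x$ exchanges the two types. It therefore suffices to count high points. For a high point $x$,
$$b_x(y)-b_x(x)\ge F_x(x)-F_x(y)>\theta\qquad\text{whenever }y\ne x\text{ and }v(y)\ge v(x).\tag{2}$$

If $\gamma=2$, then $b_x$ has oscillation at most $\theta$, so there is at most one high point. If $s'\le1$, then (2) shows that high points have $\gamma^{1/s'}$-separated features, so there are $O(\gamma^{-D/s'})$ of them. From now on, let $s'>1$.

*Band mode.* Divide the feature cube into subcubes of side $r\asymp\gamma^{1/s'}$. By Taylor's theorem, we can choose $r$ so that on each subcube every $b_x$ is within $\theta/(4k+4)$ of a polynomial $p_x$ of degree less than $s'$.

Let $P'$ be the set of high points in one subcube. Take a barycentric spanner of $(p_x)_{x\in P'}$, indexed by a set $S\subseteq P'$ with $|S|\le k$. For $x,y\in P'$,
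$$|b_x(y)-b_x(x)|\le\frac\theta2+\sum_{i\in S}|b_i(y)-b_i(x)|.$$
By (2), the vectors $(b_i(x))_{i\in S}$, for $x\in P'$, are therefore more than $\theta/(2k)$ apart in supremum norm.

On $P'\setminus S$, each function $u_i=F_i+b_i$ with $i\in S$ is nondecreasing in $v$ and has oscillation at most $1+Dr/\gamma$. All these functions increase along the same order. Hence the vector $(\lfloor u_i\rfloor)_{i\in S}$ takes at most $k(3+Dr/\gamma)$ values.

On a set where this vector is constant, each $b_i=u_i-F_i$ has oscillation at most $2$. By separation, such a set has at most $(1+4k/\theta)^k$ points. Since $r\gtrsim\gamma$, summing over the subcubes gives
$$|P|\lesssim r^{-D}\,\theta^{-k}\,\frac r\gamma\asymp\theta^{-k}\gamma^{-1-(D-1)/s'}.$$

*Rank mode, $1<s'\le2$.* List the features of $P$ as $y_1,y_2,\dots$ in order of nonincreasing score, and put $r=\gamma^{1/s'}$. Multiply (2) by $\gamma/\theta$ and apply Taylor's theorem. For each $t$, this gives a vector $G_t$ with $|G_t|\lesssim1$ such that
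$$G_t\cdot z+C_1|z|^{s'}>\gamma\qquad\text{for all }z=y_i-y_t\text{ with }i<t,$$
where $C_1$ is a constant.

As $s'\le2$, there is a constant $C_2$ with $C_1|z|^{s'}\le\gamma/2+C_2\gamma|z|^2/r^2$ for all $z$. Indeed, the first term suffices when $|z|$ is below a small multiple of $r$, and the second suffices otherwise. Rearranging gives
$$|z|^2-2w_t\cdot z>\tau^2,\qquad\text{where }\ \tau=\frac r{\sqrt{2C_2}},\quad w_t=-\frac{r^2G_t}{2C_2\gamma}.\tag{3}$$
Set $\lambda_t=|w_t|+\tau$ and $R=\max_t\lambda_t$. Then $R\lesssim r^2/\gamma\le1$.

We show that $y_t$ is closer than all earlier points to the whole tube
$$U_t=\{y_t+\beta w_t+\omega:\ \tfrac14\le\beta\le\tfrac12,\ |\omega|\le\tau/4\}.$$
For $y\in U_t$ and $i<t$, inequality (3) gives
$$\begin{aligned}|y-y_i|^2-|y-y_t|^2&=|z|^2-2\beta w_t\cdot z-2\omega\cdot z\\&\ge\beta\tau^2+(1-\beta)|z|^2-2|\omega||z|\\&\ge\tau^2/4-2|\omega|^2\ \ge\ \tau^2/8.\end{aligned}$$

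Let $H_t(y)=\min\{R,\operatorname{dist}(y,\{y_1,\dots,y_t\})\}$ and $H_0=R$. On $U_t$ we have $|y-y_t|\le\lambda_t/2$, and hence
$$H_{t-1}(y)-H_t(y)\ge\sqrt{|y-y_t|^2+\tau^2/8}-|y-y_t|\ge\frac{\tau^2}{16\lambda_t}.$$

The tube has volume $\gtrsim\lambda_t\tau^{D-1}$, and all tubes lie in a box of volume $O(1)$. The integral of $H_t$ over this box starts at $O(R)$, stays nonnegative, and drops by $\gtrsim\tau^{D+1}$ at every step. Therefore
$$|P|\lesssim\frac R{\tau^{D+1}}\lesssim\frac{r^{1-D}}\gamma=\gamma^{-1-(D-1)/s'}.\qquad∎$$

**Lemma 8 (One call to Sieve).** Let $s'\le s$. In band mode, suppose also that Assumption 3 holds, $\Gamma^2\theta\le1$, and $\Gamma(\nu+3\bar\Phi(B))<2^L$. Put
$$e_j=D\gamma_j\Phi(c_j)+3\zeta(c_j),\qquad E=6\bar\Phi(B)+\Gamma2^{-L}+3\sum_{j=1}^Je_j,$$
taking $\Gamma=1$ in rank mode. Then:

(a) every deleted point satisfies $f(x)\le f(z)+E$;

(b) the expected fraction of $\mathcal A$ that is deleted is at least $1/(4Q)$.

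**Proof.** (a) At rung $j$, apply the covering condition to the true explanation $(f+\xi_{c_j},b_{c_j})$.

In rank mode, $f\le f(z)+2\bar\Phi(B)$ on $R_0$. Since $Y_j\subseteq R_{j-1}$, rung $j$ raises this bound by at most $e_j$.

In band mode we may suppose $R_0\ne\emptyset$, since otherwise nothing is deleted. By Assumption 3, $f(R_0)$ lies in an interval with upper end at most $f(z)-a_i/\Gamma+3\bar\Phi(B)$ and length
$$w_0\le\Gamma(a_{i+1}-a_i)+3\bar\Phi(B)\le\Gamma\theta a_i+\Gamma2^{-L}+3\bar\Phi(B).$$

Suppose $f(R_{j-1})$ lies in an interval of length $w_{j-1}$. Covering shows that $f(R_j)$ lies in the same interval, extended at each end by $\theta w_{j-1}+e_j$. Thus $w_j=(1+2\theta)w_{j-1}+2e_j$. Since $(1+2\theta)^J\le3$, the upper end moves in total by
$$\frac{w_J-w_0}2\le w_0+3\sum_je_j.$$
The terms in $a_i$ add up to $(\Gamma\theta-1/\Gamma)a_i\le0$, which proves (a).

(b) Let $\mu$ be the uniform law on $\mathcal A$. For independent uniform $x$ and $z$, the event $f_B(x)\le f_B(z)$ has probability at least $1/2$. In band mode, the oscillation of $f_B$ is at most $\Gamma(\nu+3\bar\Phi(B))<a_Q$, so each such $x$ belongs to exactly one band. In both modes, therefore, $\mathbb E\mu(R_0)\ge1/(2Q)$.

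Condition on $R_{j-1}$ and draw $m+1$ independent uniform points, where $m=T2^j$. Call a draw *exceptional* if it lies in $R_{j-1}$ but is not covered by the other draws lying in $R_{j-1}$. Exceptional draws are distinct points, and none is covered by the other exceptional ones. So there are at most $M(\gamma_j)\le2^{j+1}$ of them. By exchangeability,
$$\mathbb E\,\mu(R_{j-1}\setminus R_j)=\mathbb P(\text{draw }m+1\text{ is exceptional})\le\frac{2^{j+1}}{m+1}\le\frac1{4QL}.$$
Summing over $j\le J\le L$ gives $\mathbb E\mu(R_J)\ge1/(4Q)$. ∎

**Proof of Theorem 3.** Let $\Lambda$ be large and put $\psi=\Psi_\kappa(B)$. Letting $N$ decrease to $B$ in Definition 1 shows that $\psi\ge B^{-1/d}$. In particular, $2^{-L}\le\psi$. If $\psi=1$, the bound follows from $r_\Lambda\le\nu$, so assume $\psi<1$.

*Choice of a run.* Let $n=2^J$ be the largest power of two with $n^{-1/d}>\psi$. Then $n\le B$ and $n^{-1/d}\le2^{1/d}\psi$. By Definition 1,
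$$2^{-j/\kappa}\Phi(c_j)+\zeta(c_j)\le\psi\qquad(0\le j\le J).\tag{4}$$

Choose the grid value $s'\in(s-1/L,s]$. Use rank mode if $s\le2$, and band mode otherwise. The function $s\mapsto1/\kappa(s)$ is $1$-Lipschitz and $j\le L$, so Lemma 7 gives
$$\gamma_j\le L^{O(1)}2^{-j/\kappa}$$
for every active set. By (4), the hypotheses of Lemma 8 hold for large $\Lambda$. Its error in every call is at most a fixed number $\bar E\le L^{O(1)}\psi$.

Let $h^*$ be the largest $h\ge1$ such that
$$\nu\rho^h\ge\bar E\qquad\text{and}\qquad4LTC\rho^{-dh}\le n,$$
or $h^*=0$ if there is none. Then $h^*=O(\log\Lambda)$, so $h^*<L$. By maximality, $\nu\rho^{h^*+1}\le L^{O(1)}\psi$.

*The optimal cell is rarely deleted early.* Suppose a call at depth $h\le h^*$ deletes the cell containing $x^\star$. By Assumption 1 and Lemma 8(a), its pivot satisfies $f(z)\ge f^\star-2\nu\rho^h$. At most $C\rho^{-dh}$ of the more than $n$ active representatives have this property. Each call therefore has probability at most $1/(4LT)$ of making such a deletion. Over the whole run, the probability is at most $1/4$.

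*The run is rarely abandoned.* By Lemma 8(b) and Markov's inequality, $T$ calls fail to suffice at a given depth with probability at most $Kn\,e^{-T/(4Q)}=Kn\,e^{-2L}$. The sum over the $L$ depths is at most $1/4$.

*Conclusion.* With probability at least $1/2$, neither failure occurs. The run then ends with an empty active set, so the cell containing $x^\star$ is deleted at some depth $h>h^*$. By Lemma 8(a), the pivot of that call satisfies
$$f(z)\ge f^\star-\nu\rho^{h^*+1}-\bar E.$$
One of the $L$ independent runs finds such a pivot, except with probability $2^{-L}$. Selecting by $f_B$ loses at most $2\bar\Phi(B)\le2\psi$. Hence
$$r_\Lambda\le\nu\rho^{h^*+1}+\bar E+2\psi+\nu2^{-L}\le L^{O(1)}\Psi_\kappa(B).$$
Finally, $B\ge\Lambda/L^{O(1)}$ and $\Psi_\kappa$ is nonincreasing. ∎

**Proof of Corollary 4.** The values $N>\Lambda$ contribute $\Lambda^{-1/d}$ to $\Psi_\kappa$. For $N\le\Lambda$, we maximize
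$$\min\{N^{-1/d},\ A\Lambda^{-\alpha}N^{\alpha-1/\kappa}\}.$$
If $\alpha\le1/\kappa$, the maximum is at $N=1$, and the exponent is $\max(d,1/\alpha)$.

If $\alpha>1/\kappa$, the two terms meet at a value of order $\Lambda^{-1/(d+(1-d/\kappa)/\alpha)}$. When $d\le\kappa$, they meet at an $N$ of order at most $\Lambda$, and this value is the rate. When $d>\kappa$, the contribution $\Lambda^{-1/d}$ dominates. In every case the exponent is $p(\kappa)$.

The rough part is the same computation with $\kappa=\infty$. ∎

**Proof of Proposition 5.** Define $\psi$, $n$ and $J$ as in the proof of Theorem 3, with $\kappa_0$ in place of $\kappa$. Let $|\mathcal A|\le Kn$.

For each $1\le j\le J$, divide the feature cube into $O(2^j)$ subcubes of side $\asymp2^{-j/D}$. In each, choose at most $k$ points of $\mathcal A$ whose evaluation functionals on polynomials of degree less than $s$ form a barycentric spanner. Evaluate these points at costs $c_{j-1}$ and $c_j$.

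By Taylor's theorem, the spanner coefficients reconstruct $f_{c_{j-1}}-f_{c_j}$ on $\mathcal A$ with error
$$O\big(2^{-js/D}\Phi(c_j)+\zeta(c_j)\big)=O(\psi).$$
Adding these differences to $f_{c_J}$ estimates $f$ on $\mathcal A$ within $\bar E=O(L\psi)$, at cost $O(LB)$.

At each of the $L$ depths, keep the $n$ cells with the best estimates. Define $h^*$ as before. At depth $h\le h^*$, any representative estimated at least as highly as that of the optimal cell has gap at most $\nu\rho^h+2\bar E\le3\nu\rho^h$. The optimal cell is therefore kept. The point with the best estimate over all depths has regret at most $\nu\rho^{h^*+1}+2\bar E$. ∎

## C Proof of Proposition 6

Here $\kappa=1+1/s$. Let $Z$ be a large power of two, let $q=Z^{11}$, and let $W\asymp Z^2q^{s-1}$ be a power of two. Put
$$N=q^2ZW,\qquad\varepsilon=\frac\nu{2Z^2N}.$$

Call the $N$ cells of depth $\log_2N$ leaves. Index them by $(G_2,G_1,i,a)$, with $0\le G_1,G_2<q$, $0\le i<Z$ and $0\le a<W$. Let $w\in\{1,\dots,N\}$ be the lexicographic position of a leaf. Its *group* is $G=(G_2,G_1)$, and groups are also ordered lexicographically. Its features are
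$$y_1=\frac1q\Big(G_1+\frac14+\frac a{2W}\Big),\qquad y_2=\frac1q\Big(G_2+\frac14+\frac i{2Z}\Big).$$
Each group thus lies in the central part of its own square of side $1/q$.

For a leaf $t=(G^*,i^*,a^*)$, define $f^t=\varepsilon\big(F^t+w/(2N)\big)$, where
$$F^t=\begin{cases}-Z^2,&G<G^*,\\-(i-i^*)^2+\mathbf 1\{i>i^*\}+\mathbf 1_{\text{leaf }t},&G=G^*,\\0,&G>G^*.\end{cases}$$
Then $F^t=1$ on leaf $t$, and $F^t\in[-Z^2,0]$ elsewhere. Missing leaf $t$ costs at least $\varepsilon/2$. The target is constant on each leaf and has oscillation at most $\nu/N$. As $d=d_{\max}$, Assumption 1 holds.

We use three different biases.

1. **No bias.** Outside group $G^*$, the leaves are ordered by $w$.

2. **The bias $4\varepsilon Z^3qy_2$.** It separates distinct values of $y_2$ by at least $2\varepsilon Z^2$. For fixed $y_2$ and outside leaf $t$, the function $F^t$ is nondecreasing in $w$. So all leaves other than $t$ are ordered by $(y_2,w)$. This bias is admissible up to a cost $c''\asymp(\varepsilon Z^3q)^{-\kappa}$.

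3. **The bias $4\varepsilon Wqy_1+\varepsilon\sum_G\chi_GP_G$.** Here $\chi_G$ is a rescaled smooth cutoff, supported in the square of group $G$ and equal to $1$ on its central part. We take $P_{G^*}=(i-i^*)^2$, viewed as a quadratic in $y_2$. On every other group, $P_G$ is the constant $\mathbf 1\{G_2>G_2^*\}-F^t$.

   For fixed $y_1$, the sum $F^t+P_G$ takes values in $\{0,1\}$ and is nondecreasing in $y_2$, while $w$ is increasing in $y_2$. The linear term separates distinct values of $y_1$ by at least $2\varepsilon$. So *all* leaves are ordered by $(y_1,y_2)$. The norm of this bias is $O(\varepsilon Z^2q^s)$, so it is admissible up to a cost $c'\asymp(\varepsilon Z^2q^s)^{-\kappa}$.

For large $Z$ we have $c'<c''$. Use the third bias for $c\le c'$, the second for $c'<c\le c''$, and no bias for $c>c''$.

Since the links are arbitrary, we can choose them so that each leaf reports its position in the stated order, apart from the stated exceptions. An answer then depends on $t$ only if leaf $t$ is evaluated at a cost above $c'$, or group $G^*$ is evaluated at a cost above $c''$.

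Take $\Lambda=\frac18\min(Nc',q^2c'')$ and draw $t$ uniformly. Consider the run in which the policy always receives those positions as answers. The probability that it makes either kind of revealing evaluation, or outputs leaf $t$, is at most $\frac18+\frac18+\frac1N\le\frac12$. Thus $r_\Lambda\ge\varepsilon/4$ for some $t$.

Finally, since $s>2$ and $q=Z^{11}$,
$$Nc'\asymp\varepsilon^{-\kappa}Z^{1-2/s},\qquad q^2c''\asymp\varepsilon^{-\kappa}q^{1-1/s}Z^{-3\kappa}\ge\varepsilon^{-\kappa}Z,\qquad\varepsilon^{-1}\asymp Z^{11s+16}.$$
Hence $\Lambda\gtrsim\varepsilon^{-(\kappa+\eta)}$ with $\eta=(1-2/s)/(11s+16)>0$. ∎
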